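\documentclass[12pt,a4paper]{article}
\usepackage[authoryear]{natbib}
\usepackage{times,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\seeapp}{\par\noindent\textbf{Proof.} See the Appendix.}

\begin{document}
\title{On the existence of the Jeffreys--rule posterior for skew--symmetric models and other models with a non--regular limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many flexible families of distributions tend to a non--regular model when a shape parameter reaches the end of its range. We show that this limiting model alone can rule out the Jeffreys prior. If its $k$ parameters can be estimated at rates $n^{-r_1},\dots,n^{-r_k}$ with $r_1+\dots+r_k\geq (k+1)/2$, then the Jeffreys--rule posterior is improper at every sample size, however the limit is approached. The threshold is sharp. We characterise the limits that can be approached with finite prior mass, first for homogeneous limiting models and then, in linear regression, for arbitrary limiting error densities. It follows that the posterior does not exist for scalar skew--symmetric or multivariate skew--elliptical models, nor for any location--scale--shape family whose limit has a jump. In the normal--gamma frontier model with $q$ coefficients, it exists exactly when the gamma shape exceeds $2q/(q+1)$.
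\end{abstract}

\section{Introduction}

A common way of making a location--scale model more flexible is to give it a shape parameter. One example is the family of skew--symmetric densities
\begin{equation}\label{ss}
\frac{2}{\sigma}f\left(\frac{y-\mu}{\sigma}\right)G\left(\lambda\frac{y-\mu}{\sigma}\right),
\end{equation}
where $f$ is a symmetric density and $G$ is a symmetric distribution function. It contains the skew--normal distribution of \cite{A85}. As $\lambda\to\infty$, (\ref{ss}) becomes a density truncated at $\mu$. This limit has a jump, whose position can be estimated at rate $n^{-1}$. Two--piece distributions, exponential power distributions, stochastic frontier models and smooth transition regressions have non--regular limits of the same kind.

The best known default prior is the Jeffreys--rule prior $\sqrt{\det I}$, where $I$ is the Fisher information matrix of all the parameters. Work on (\ref{ss}) has concentrated on other choices. \cite{LL06} and \cite{BGL13} treat the skew--normal and skew--$t$ cases. For general $f$ and $G$, \cite{RL13} study the independence Jeffreys prior, whose factor for $\lambda$ has tails of order $|\lambda|^{-3/2}$, and give conditions under which its posterior is proper. They attribute the avoidance of the Jeffreys--rule prior to the singularity of $I$ at $\lambda=0$ and to the difficulty of the calculation. They do not decide whether it has a posterior.

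In other families this question has been studied one model at a time, starting from the information matrix. The posterior is improper for two--piece models \citep{RS14} and for location--scale mixtures \citep{GR18}. It is also improper for Student--$t$ regression \citep{VS13}. For exponential power regression, only one of three Jeffreys--type priors gives a proper posterior \citep{SFM12}. \cite{LP13} report that the Jeffreys prior of the bivariate skew--normal shape vector is improper. The closest general result that we know is that of \cite{GH09}: in one--parameter exponential families, infinite minimax regret forces infinite Jeffreys mass.

We give a criterion that applies to general dominated models and does not involve the information matrix. It depends only on how precisely the parameters of the limiting model can be estimated. When it is met, no smoothing of that model by one additional parameter has a Jeffreys--rule posterior. Section \ref{Prior} contains the criterion and its converse. Section \ref{Post} draws the consequences for the posterior and gives a necessary and sufficient condition for regression models. Section \ref{Skew} settles the question for skew--symmetric models. Two further applications appear in Section \ref{Apps}, and Section \ref{Disc} discusses the scope of the results.

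\section{Jeffreys--rule prior near a limiting model}\label{Prior}

Let $P_{\theta,s}$ be distributions with jointly measurable densities $p_{\theta,s}$ with respect to a $\sigma$--finite measure. Here $s\in[0,1]$, and $\theta$ ranges over a compact box $\Theta\subset\R^k$, $k\geq1$, with non--empty interior. The model used for inference has $s>0$, and we call $\{P_{\theta,0}\}$ the \emph{limiting model}. In (\ref{ss}) one may take $\theta=(\mu,\sigma)$ and $s=1/\lambda$. Since the Jeffreys rule is invariant, $\Theta\times(0,1]$ may be any piece of a larger parameter space, in any smooth coordinates. We write $h(P,Q)=\|\sqrt p-\sqrt q\|$ for the Hellinger distance, where $\|\cdot\|$ is the $L^2$ norm.

\begin{description}
\item[Condition L] The map $(\theta,s)\mapsto\sqrt{p_{\theta,s}}\in L^2$ is
\begin{enumerate}[(i)]
\item continuous on $\Theta\times[0,1]$;
\item locally Lipschitz on $\Theta\times(0,1]$;
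\item one--to--one on $\Theta\times\{0\}$.
\end{enumerate}
\end{description}

By Scheff\'e's lemma, L.i follows from almost everywhere convergence of the densities. Condition L.ii says that the Fisher information is locally bounded for $s>0$. It implies that the map is differentiable almost everywhere, and $I(\theta,s)$ is four times the Gram matrix of its partial derivatives. The matrix may be singular. The Jeffreys--rule prior is the measure $J(S)=\int_S\sqrt{\det I(\theta,s)}\,d\theta\,ds$.

The precision available in the limiting model is described by the convex body
$$
U(t)=\operatorname{conv}\{\theta-\theta':\ h(P_{\theta,0},P_{\theta',0})\leq t\}
$$
and by its volume $V(t)$. This is a multivariate version of the modulus of continuity of \cite{DL91}. In a regular model $V(t)$ has order $t^k$. Let $\rho(\theta,s)$ be the Hellinger distance from $P_{\theta,s}$ to the limiting model.

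\begin{theorem}\label{Main}
Under Condition L there are constants $c,C>0$ such that, for all small $t>0$,
\begin{equation}\label{shell}
J\left(\frac{t}{16}<\rho<\frac{t}{8}\right)\geq c\,\frac{t^{k+1}}{V(t)}-Ct .
\end{equation}
Moreover, if
\begin{equation}\label{div}
\int_0^1\frac{t^k}{V(t)}\,dt=\infty,
\end{equation}
then $J$ gives infinite mass to every neighbourhood of every point $(\theta,0)$.
\seeapp
\end{theorem}

The proof adapts the idea of \cite{B52} of bounding a volume from below by means of Lipschitz functions and a topological argument. Roughly, the distributions at distance $t$ from the limiting model must pass near each of its $1/V(t)$ distinguishable cells, and each cell costs $k$--dimensional volume $t^k$. Condition (\ref{div}) can be read off from rates of estimation.

\begin{corollary}\label{Rates}
Assume Condition L. Suppose that the limiting model has estimators $\hat\theta_n$ with
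$$
\sup_{\theta\in\Theta}P_{\theta,0}^n\left(|\hat\theta_{n,i}-\theta_i|>Cn^{-r_i}\text{ for some }i\right)\leq\frac13
$$
for some $C$ and all large $n$. If $r_1+\dots+r_k\geq(k+1)/2$, then (\ref{div}) holds.
\seeapp
\end{corollary}

Thus one parameter with rate $n^{-1}$ is enough when the others have the usual rate $n^{-1/2}$. For the converse we ask that the limiting model be about equally informative throughout $\Theta$.

\begin{description}
\item[Condition H] There is a constant $C$ such that, for every $t>0$, $h(P_{\theta,0},P_{\theta',0})\leq Ct$ whenever $\theta-\theta'\in U(t)$.
\end{description}

\begin{theorem}\label{Converse}
Let $\theta\mapsto P_{\theta,0}$ be Hellinger continuous and one--to--one, and let it satisfy Condition H. Let $N(t)$ be the number of Hellinger balls of radius $t$ needed to cover this model, and let $\Theta'$ be a box in the interior of $\Theta$. The following are equivalent:
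\begin{enumerate}[(i)]
\item $\int_0^1t^kN(t)\,dt<\infty$;
\item $\{P_{\theta,0}:\theta\in\Theta'\}$ is the limiting model of a family, possibly on a larger sample space, that satisfies Condition L and has finite Jeffreys mass.
\end{enumerate}
The family in (ii) can be chosen smooth and identifiable for $s>0$, with non--singular information.
\seeapp
\end{theorem}

Condition H holds if $h(P_{\theta,0},P_{\theta',0})$ has exact order $\sum_i|\theta_i-\theta_i'|^{\alpha_i}$, the typical behaviour of non--regular models \citep{IH81}. Then $N(t)$ has order $t^{-D}$ with $D=\sum_i1/\alpha_i$. Finite mass is therefore possible exactly when \emph{the Hellinger dimension $D$ of the limiting model is smaller than the number $k+1$ of parameters of the full model}. The integral in (i) is the summability condition that \cite{HN92} used for fractal boundaries in Euclidean space.

\section{Existence of the posterior}\label{Post}

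An improper prior usually becomes harmless once there are enough observations. This cannot happen under (\ref{div}), because the infinite mass accumulates at genuine probability distributions.

\begin{theorem}\label{Improper}
Assume Condition L and (\ref{div}), and fix $\theta\in\Theta$ and $n\geq1$. The posterior under $J$ is improper for $P_{\theta,0}^n$--almost every sample. It is also improper for every sample of censored observations $S_1,\dots,S_n$ with $P_{\theta,0}(S_i)>0$ for all $i$.
\seeapp
\end{theorem}

The data need not come from the limiting model. They only have to be possible under it.

For regression models we can dispense with Condition H. Consider
\begin{equation}\label{reg}
{\bf y}={\bf X}\beta+\sigma{\bf e},
\end{equation}
where ${\bf X}$ is an $n\times q$ matrix of rank $q<n$ that contains a column of ones, and the errors are independent with density $f_s$, $0<s\leq1$. The case $q=1$ is that of a three--parameter location--scale--shape family. We call $(f_s)$ a \emph{regular family tending to $f$} if $h(f_s,f)\to0$ as $s\to0$ and the root density of $\mu+\sigma e_1$ is locally Lipschitz in $(\mu,\sigma,s)$ as an element of $L^2$. The Jeffreys--rule prior then has the form $\sigma^{-q-1}\pi(s)$; see (\ref{pi}) below.

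Let $e$ have density $f$, and write $h$ also for the distance between the laws of two random variables. For $0<t\leq1$, define
\begin{eqnarray*}
a(t)&=&\sup\{a:\ h(e+m,e)\leq t\text{ for all }|m|\leq a\},\\
b(t)&=&\sup\{b:\ \text{for some }x,\ h(x+\exp(r)(e-x),e)\leq t\text{ for all }|r|\leq b\}.
\end{eqnarray*}
These are the largest shift and the largest dilation that go unnoticed at resolution $t$. Put
$$
\Psi(t)=\frac{t^{q+1}}{a(t)^q\,b(t)}.
$$

\begin{theorem}\label{Reg}
Let $f$ be any probability density on $\R$.
\begin{enumerate}[(i)]
\item If $\int_0^1\Psi(t)\,dt=\infty$, then every regular family tending to $f$ has $\int_0^1\pi(s)\,ds=\infty$, and its posterior is improper for almost every sample from the limiting model. If $f$ is positive on some interval, the posterior is improper for almost every ${\bf y}\in\R^n$.
\item If $\int_0^1\Psi(t)\,dt<\infty$, then some regular family tending to $f$ has $0<\int_0^1\pi(s)\,ds<\infty$. If also $\int|x|^qf(x)\,dx<\infty$, its posterior is proper for almost every ${\bf y}\in\R^n$.
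\end{enumerate}
\seeapp
\end{theorem}

The criterion is a smoothness requirement on $\sqrt f$. Let $\omega(\delta)=\sup_{|m|\leq\delta}h(e+m,e)$. The condition
\begin{equation}\label{besov}
\int_0^1\left\{\frac{\omega(\delta)}{\delta}\right\}^{q+1}d\delta<\infty
\end{equation}
says that $\sqrt f$ lies in the Besov space $B^{q/(q+1)}_{2,q+1}$, which for $q=1$ is the Sobolev space $H^{1/2}$.

\begin{corollary}\label{Besov}
\begin{enumerate}[(i)]
\item If (\ref{besov}) fails, then $\int_0^1\Psi(t)\,dt=\infty$. In particular, if $f$ has a jump, every regular family tending to $f$ has an improper posterior for almost every ${\bf y}\in\R^n$.
\item If (\ref{besov}) holds and $f$ has finite Fisher information for scale, then the convolutions $f_s$ of $f$ with $N(0,s^2)$ form a regular family with $\int_0^1\pi(s)\,ds<\infty$.
\end{enumerate}
\seeapp
\end{corollary}

Two--piece densities tend to truncated densities, and exponential power densities tend to a uniform density. Part (i) thus accounts for the failure of the Jeffreys rule in both families without any calculation. The appearance of these function spaces has classical analogues: $H^{1/2}$ describes the curves that bound a surface of finite area \citep{D31}, and Besov spaces arise as spaces of traces in real interpolation \citep{BL76}.

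\section{Skew--symmetric models}\label{Skew}

We treat all dimensions $d\geq1$ together. Consider the densities
\begin{equation}\label{mss}
2|\Sigma|^{-1/2}f\{\Sigma^{-1/2}(y-\mu)\}\,G\{\lambda^\top(y-\mu)\},\qquad y\in\R^d.
\end{equation}
Here $f$ is a positive, continuous, spherically symmetric density that is continuously differentiable away from the origin, and $G$ is a continuous symmetric distribution function. For $d=1$ this is a reparameterisation of (\ref{ss}).

\begin{theorem}\label{SkewThm}
Suppose that the square root of (\ref{mss}), as an element of $L^2$, is locally Lipschitz in $(\mu,\Sigma,\lambda)$ for $\lambda\neq0$. Then the Jeffreys--rule posterior is improper for every sample of every size. The same is true of the skew--$t$ model of \cite{AC03}, with known or unknown degrees of freedom.
\seeapp
\end{theorem}

The hypothesis holds for the skew--normal and skew--logistic models. The singularity at $\lambda=0$ plays no part in the result: the obstruction is at $|\lambda|=\infty$.

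An informal calculation shows why the independence Jeffreys prior of \cite{RL13} escapes it. In these two scalar models the information for $\lambda$ has order $|\lambda|^{-3}$, while that for $\mu$ has order $|\lambda|$. The determinant contains both and has a square root of order $|\lambda|^{-1}$. The independence prior discards the second factor and keeps the integrable tail $|\lambda|^{-3/2}$. By Corollary \ref{Besov}, no other skewing mechanism with the same limit could make the Jeffreys--rule tail integrable.

\section{Applications}\label{Apps}

\subsection{Stochastic frontier models}

In a stochastic frontier model the errors in (\ref{reg}) have the form $sZ-W$, with $s\in(0,\infty)$ unknown, $Z$ standard normal and $W\geq0$ an independent inefficiency term. \cite{ALS77} take $W$ half--normal or exponential, and \cite{G90} takes it to be gamma. The first two densities have a jump, so the Jeffreys--rule posterior is improper. The gamma case shows that our threshold is attained by a model in common use.

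\begin{corollary}\label{Frontier}
Let $W$ have a gamma distribution with known shape $\alpha$. The Jeffreys--rule posterior of $(\beta,\sigma,s)$ is proper for almost every sample if $\alpha>2q/(q+1)$, and improper for almost every sample otherwise.
\seeapp
\end{corollary}

For instance, with $\alpha=3/2$ the posterior exists for a regression on an intercept and one covariate. It ceases to exist when a second covariate is added, however large $n$ is.

\subsection{Smooth transition regression}

Theorem \ref{Main} needs no location structure. Let
$$
Y=\beta_0+\beta_1G\{(X-m)/s\}+\sigma Z,
$$
where $G$ is logistic, $Z$ is standard normal, and $X$ is independent of $Z$ with a known density that is positive and continuous on an open interval. This is also the four--parameter logistic dose--response curve. We use the information of the pair $(X,Y)$. Condition L.ii holds because $G'(x)$ and $xG'(x)$ are bounded.

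The limit as $s\to0$ is a change--point model with $k=4$ parameters. Take a small box around a point with $\beta_1\neq0$ and $m$ in the interval, and compare two limiting distributions from it. The conditional laws of $Y$ to the left and to the right of all the change points give $h\geq c(|\Delta\beta_0|+|\Delta\beta_1|+|\Delta\sigma|)$. The conditional laws between the two change points give $h^2\geq c|\Delta m|$. Hence $V(t)=O(t^5)$ and (\ref{div}) holds. All the distributions are mutually absolutely continuous, so by Theorem \ref{Improper} the posterior is improper with probability one.

\section{Discussion}\label{Disc}

The failure of the Jeffreys rule in these models is caused by the limit, and cannot be repaired by changing the way the limit is approached. More data do not help, so there are no proper training samples. Restricting location and scale to a compact set does not help either. One has to keep the shape parameter away from the limit, or use a different prior such as the independence Jeffreys prior.

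The results have two limitations. First, Theorems \ref{Converse} and \ref{Reg}(ii) assert that \emph{some} family has finite mass. A particular family with a harmless limit may still fail for another reason, as Student--$t$ regression does for small degrees of freedom \citep{VS13}. Second, the limiting model must have exactly one parameter fewer than the full model. If several parameters disappear together, the volume also depends on how fast they do so.

\section*{Appendix}

The letters $c$ and $C$ denote positive constants whose values may change. We use the following standard facts.
\begin{enumerate}[(a)]
\item A continuous map $F$ from a box in $\R^m$ to $\R^m$ has a zero if, for each $i$, $F_i\leq0$ on the face where the $i$th coordinate is smallest and $F_i\geq0$ on the opposite face \citep{M40}.
\item For a locally Lipschitz map $F$ between subsets of $\R^m$, the volume of $F(S)$ is at most $\int_S|\det DF|$ \citep[Section 3.3]{EG92}.
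\item Let $U\subset\R^k$ be a symmetric convex body of volume $V$. Choose $e_1,\dots,e_k\in U$ to maximise $\Delta=|\det(e_1,\dots,e_k)|$, and let $\ell_1,\dots,\ell_k$ be the coordinates in this basis. Cramer's rule gives $|\ell_i|\leq1$ on $U$. Since $U$ contains the points $\pm e_i$, we have $2^k\Delta/k!\leq V\leq2^k\Delta$.
\item For every event $S$, $|P^n(S)-Q^n(S)|\leq\sqrt n\,h(P,Q)$.
\end{enumerate}

\subsection*{Proof of Theorem \ref{Main}}

After an affine change of coordinates, $\Theta=[-1,1]^k$. We write $x=(\theta,s)$, abbreviate $h(P_x,P_{x'})$ to $h(x,x')$, and identify $\vartheta\in\Theta$ with $(\vartheta,0)$. By L.i, $U(t)$ is a symmetric convex body. By L.iii and compactness, its diameter tends to zero with $t$.

Fix $t_0$ such that $kU(t_0)\subset[-1/4,1/4]^k$. Fix $s_0>0$ such that $h((\theta,s),\theta)\leq t_0/2$ for all $\theta$ and all $s\leq s_0$. We work on $\Theta\times[0,s_0]$. Let $L$ be a Lipschitz constant of $\theta\mapsto\sqrt{p_{\theta,s_0}}$. For $t\leq t_0$, let $e_i$, $\ell_i$ and $\Delta$ be given by (c) with $U=U(t)$.

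\emph{Step 1: a Lipschitz estimate of $\theta$.} For $\rho(x)\leq t/4$ and $r\geq t/4$, define
$$
m_i(x,r)=\min\{\ell_i(\vartheta):h(x,\vartheta)\leq r\},\qquad
\psi_i(x)=\frac4t\int_{t/4}^{t/2}m_i(x,r)\,dr,\qquad T=\sum_{i=1}^k\psi_ie_i.
$$
Any two points of $\Theta$ within distance $t/2$ of $x$ differ by an element of $U(t)$. Their values of $\ell_i$ therefore differ by at most $1$.

Let $\rho(x),\rho(x')\leq t/4$ and $\delta=h(x,x')\leq t/8$. The triangle inequality gives $m_i(x',r+\delta)\leq m_i(x,r)$, so
$$
\frac t4\{\psi_i(x')-\psi_i(x)\}\leq\int_{t/4}^{t/4+\delta}m_i(x',r)\,dr-\int_{t/2-\delta}^{t/2}m_i(x,r)\,dr\leq\delta .
$$
The last inequality holds because all the minimisers involved lie within $t/2$ of $x$. By symmetry, $\psi_i$ is locally Lipschitz for $h$ with constant $4/t$.

Let $\vartheta$ be a point of $\Theta$ nearest to $x=(\theta,s)$. Then $|\psi_i(x)-\ell_i(\vartheta)|\leq1$, so $T(x)-\vartheta\in kU(t)$. Also $h(\theta,\vartheta)\leq2h(x,\theta)\leq t_0$. Hence
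\begin{equation}\label{close}
T(x)-\theta\in[-1/2,1/2]^k .
\end{equation}

\emph{Step 2: the range of $(T,\rho)$.} Let $\chi$ be a continuous function of $\rho$, with values in $[0,1]$, equal to $1$ for $\rho\leq t/8$ and to $0$ for $\rho\geq t/4$. Given $z\in[-1/2,1/2]^k$ and $r\in(t/16,t/8)$, consider the continuous map
$$
F(\theta,s)=\big(\chi T+(1-\chi)\theta-z,\ \max\{\rho-r,\,s-s_0\}\big).
$$
By (\ref{close}), its first $k$ components satisfy the sign conditions in (a). The last component is negative at $s=0$ and non--negative at $s=s_0$. Hence $F$ has a zero. At this zero $\rho\leq r$, so $\chi=1$ and $T=z$. Moreover, either $\rho=r$ or $s=s_0$.

Let $Z_0$ be the image under $T$ of $\{s=s_0,\ \rho<t/4\}$. On that face the gradient of each $\psi_i$ has length at most $4L/t$. By (b) and Hadamard's inequality, $Z_0$ has volume at most $\Delta(8L/t)^k$. With $S_t=\{t/16<\rho<t/8\}$, we have shown that
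\begin{equation}\label{range}
(T,\rho)(S_t)\supset\left([-1/2,1/2]^k\setminus Z_0\right)\times(t/16,t/8).
\end{equation}

\emph{Step 3: the Jacobian.} On $S_t$ we have $s>0$, so $\psi_i$ and $\rho$ are locally Lipschitz in $x$ by L.ii. At almost every point, and for every direction $w\in\R^{k+1}$,
$$
|D\psi_i\,w|\leq\frac4t\cdot\frac12\sqrt{w^\top Iw},\qquad|D\rho\,w|\leq\frac12\sqrt{w^\top Iw}.
$$
Hadamard's inequality in an $I$--orthonormal basis gives
$$
|\det D(T,\rho)|\leq\frac\Delta2\left(\frac2t\right)^k\sqrt{\det I}.
$$
This also holds when $I$ is singular, since all the differentials then vanish on its kernel. Combining this bound with (b), (\ref{range}) and (c), we obtain
$$
J(S_t)\geq\frac t8\left\{\frac{(t/2)^k}{\Delta}-(4L)^k\right\}\geq\frac t8\left\{\frac{t^k}{k!\,V(t)}-(4L)^k\right\},
$$
which proves (\ref{shell}).

The sets $S_t$ with $t=2^{-j}t_0$ are disjoint. Since $V$ is non--decreasing, $\int_t^{2t}r^kV(r)^{-1}dr\leq2^kt^{k+1}/V(t)$. Summing over $j$ shows that (\ref{div}) implies infinite total mass. Finally, every neighbourhood of $(\theta,0)$ contains a set $\Theta'\times[0,s']$, with $\Theta'$ a smaller box. Passing to $\Theta'$ can only decrease $V$, so the same argument applies there.

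\subsection*{Proof of Corollary \ref{Rates}}

We use the two--point argument of \cite{LC73}. Let $h(P_{\theta,0},P_{\theta',0})\leq t$, with $t$ small, and put $n=\lfloor1/(16t^2)\rfloor$. By (d), the estimator is within the stated bounds of both $\theta$ and $\theta'$ with $P^n_{\theta,0}$--probability at least $1-1/3-(1/3+1/4)>0$. Hence $|\theta_i-\theta_i'|\leq Ct^{2r_i}$ for each $i$, and $V(t)\leq Ct^{k+1}$.

\subsection*{Proof of Theorem \ref{Converse}}

The Hellinger ball of radius $t$ about $\theta$ lies in $\theta+U(t)$, so $N(t)\geq c/V(t)$. Now take a maximal subset of $\Theta$ whose pairwise differences lie outside $U(t)$. The corresponding translates of $U(t)/2$ are disjoint, so it has at most $C/V(t)$ points. By Condition H it is a $Ct$--net. Thus (i) holds exactly when (\ref{div}) fails, and Theorem \ref{Main} shows that (ii) implies (i).

Assume (i), and write $u(\theta)=\sqrt{p_{\theta,0}}$ and $t_j=2^{-j}$. Let $M_j$ be the matrix whose columns are the basis (c) for $U(t_j)$. Let $\kappa$ be a smooth probability density supported in the unit $\ell^1$ ball of $\R^k$. For $\theta\in\Theta'$ and large $j$, put
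$$
u_j(\theta)=\int u(\theta+M_jz)\kappa(z)\,dz .
$$
Condition H gives $\|u_j(\theta)-u(\theta)\|\leq Ct_j$. The derivative of $u_j$ along the $i$th column of $M_j$ is $-\int\{u(\theta+M_jz)-u(\theta)\}\partial_i\kappa(z)\,dz$, whose norm is at most $Ct_j$. By (c), a bound of the same order holds along every vector in $U(t_j)$, and so along the columns of $M_{j+1}$.

Let $\chi:[1/2,1]\to[0,1]$ be smooth, equal to $0$ near $1/2$ and to $1$ near $1$. For $t_{j+1}\leq s\leq t_j$, put
$$
w=\chi(s/t_j)u_j+\{1-\chi(s/t_j)\}u_{j+1}.
$$
Then $w\geq0$, $\|\partial_sw\|\leq C$, and $\|w\|\geq1/2$ for large $j$. Adjoin a disjoint copy of $\R^k$ to the sample space. For small $s>0$, let $P_{\theta,s}$ draw from $w^2/\|w\|^2$ with probability $\cos^2s$, and otherwise from the normal distribution on that copy with mean $\theta$ and identity covariance. After rescaling $s$, this smooth family satisfies Condition L and has the required limit. The weight and the mean of the normal component make it identifiable, with non--singular information.

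For $t_{j+1}\leq s\leq t_j$, Hadamard's inequality and (c) give
$$
\sqrt{\det I}\leq\frac{Ct_j^k}{|\det M_{j+1}|}\leq\frac{Ct_j^k}{V(t_{j+1})}.
$$
The total mass is therefore at most $C\sum_jt_j^{k+1}/V(t_{j+1})\leq C\int_0^1t^kV(t)^{-1}dt<\infty$.

\subsection*{Proof of Theorem \ref{Improper}}

Let $S$ be an event with $P^n_{\theta,0}(S)>0$. By L.i and (d), $P_x^n(S)$ is bounded away from zero on a neighbourhood of $(\theta,0)$. That neighbourhood has infinite mass, so $\int P_x^n(S)\,J(dx)=\infty$. Taking $S=S_1\times\dots\times S_n$ proves the claim for censored data.

Suppose that the marginal density $\int\prod_ip_x(y_i)\,J(dx)$ were finite with positive $P^n_{\theta,0}$--probability. It would then be bounded on a set $S$ of finite dominating measure and positive probability. Its integral over $S$ would be finite, contradicting the previous paragraph.

\subsection*{Proof of Theorem \ref{Reg}}

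Write $u=\sqrt f$, $u_s=\sqrt{f_s}$ and $\dot u_s=\partial_su_s$. Location--scale transformations act isometrically on $L^2$, through the shifts and dilations
$$
\tau_mw(y)=w(y-m),\qquad D^x_rw(y)=\exp(-r/2)\,w\{x+\exp(-r)(y-x)\}.
$$
Up to sign, their generators are $Aw=w'$ and $B_xw=(y-x)w'+w/2$. We have $B_x=B_0-xA$, $\|\tau_mw-w\|\leq|m|\|Aw\|$ and $\|D_r^xw-w\|\leq|r|\|B_xw\|$. A family is regular precisely when $s\mapsto u_s$ is locally Lipschitz and $\|Au_s\|$ and $\|B_0u_s\|$ are locally bounded.

Approximating $u$ by bounded functions of compact support shows that $\langle gu,u\rangle\to0$ as the transformation $g$ leaves every compact set. Hence $K=\{g:\|gu-u\|\leq1\}$ is compact. In particular, $a$ and $b$ are bounded on $(0,1]$. They are also positive and non--decreasing.

To compute the prior, orthogonalise the scores of $\beta$, $\sigma$ and $s$ in that order. Since ${\bf X}$ contains a column of ones, the result is $\sqrt{\det I}\propto\sigma^{-q-1}\pi(s)$, where
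\begin{equation}\label{pi}
\pi(s)=\|Au_s\|^q\cdot\min_x\|B_xu_s\|\cdot\eta(s),\qquad\eta(s)=\operatorname{dist}\big(\dot u_s,\operatorname{span}\{Au_s,B_0u_s\}\big).
\end{equation}

\medskip\noindent(i) Let $\rho(s)=\inf_g\|u_s-gu\|$. This function is locally Lipschitz and tends to zero with $s$. For every one--parameter group $(g_\delta)$ of transformations, $|\rho(s+\delta)-\rho(s)|\leq\|u_{s+\delta}-g_\delta u_s\|$. Therefore
\begin{equation}\label{speed}
|\rho'(s)|\leq\eta(s)\quad\text{almost everywhere.}
\end{equation}
Take $s$ so small that $\|u_s-u\|\leq1/4$. The infimum is then attained at some $g\in K$. We have $\rho(s)>0$, since otherwise $Au,B_0u\in L^2$, which would give $a(t),b(t)\geq ct$ and a bounded $\Psi$.

Put $w=g^{-1}u_s$, so that $\|w-u\|=\rho$. Then
$$
\|\tau_mu-u\|\leq2\rho+|m|\|Aw\|,\qquad\|D^x_ru-u\|\leq2\rho+|r|\|B_xw\|.
$$
It follows that $\|Aw\|\geq\rho/a(3\rho)$ and that $\|B_xw\|\geq\rho/b(3\rho)$ for every $x$. Since $g\in K$, we have $\|Au_s\|\geq c\|Aw\|$, while $\min_x\|B_xu_s\|=\min_x\|B_xw\|$. Thus $\pi(s)\geq c\,\Psi\{3\rho(s)\}|\rho'(s)|$. Changing variables gives, for every small $s_1$,
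$$
\int_0^{s_1}\pi(s)\,ds\geq c\int_0^{3\rho(s_1)}\Psi(t)\,dt=\infty .
$$
Every neighbourhood of every point $(\beta,\sigma,0)$ thus has infinite mass, and the proof of Theorem \ref{Improper} applies. If $f$ is positive on an interval, then every cube in $\R^n$ lies in the set where some limiting density is positive. This gives the last assertion.

\medskip\noindent(ii) For large $j$, put $t_j=2^{-j}$, $a_j=a(2t_j)$ and $b_j=b(t_j)/2$. Choose $x_j$ such that $\|D_r^{x_j}u-u\|\leq t_j$ for $|r|\leq b_j$. With $\kappa$ a smooth probability density supported in $[-1,1]$, define
$$
w_j=\int D^{x_j}_{b_jz}u\;\kappa(z)\,dz,\qquad v_j=\int\tau_{a_jz}w_j\;\kappa(z)\,dz .
$$
We have $\|w_j-u\|\leq t_j$ and $\|\tau_mw_j-w_j\|\leq4t_j$ for $|m|\leq a_j$. Hence $\|v_j-u\|\leq5t_j$. Differentiating the kernel, as in the proof of Theorem \ref{Converse}, gives $\|B_{x_j}w_j\|\leq Ct_j/b_j$ and $\|Av_j\|\leq Ct_j/a_j$. The identity $B_x\tau_m=\tau_mB_x+mA\tau_m$ and an integration by parts give
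$$
B_{x_j}v_j=\int\tau_{a_jz}B_{x_j}w_j\;\kappa(z)\,dz+\int(\tau_{a_jz}w_j-w_j)\{z\kappa(z)\}'\,dz .
$$
As $b_j$ is bounded, $\|B_{x_j}v_j\|\leq Ct_j/b_j$.

Next we compare consecutive centres. For $0\leq r\leq b_{j+1}$, the transformation $D^{x_j}_{-r}D^{x_{j+1}}_r$ moves $u$ by at most $2t_j$. It is the shift by $(x_j-x_{j+1})\{1-\exp(-r)\}$. The definition of $a_j$ then gives $|x_j-x_{j+1}|\leq Ca_j/b_{j+1}$, and so
$$
\|B_{x_{j+1}}v_j\|\leq\|B_{x_j}v_j\|+|x_j-x_{j+1}|\,\|Av_j\|\leq Ct_j/b_{j+1}.
$$

Start from an index $j_0$ with $5t_{j_0}\leq1/2$. Join each $v_j$ to $v_{j+1}$ by a segment, and normalise to unit length. This defines a regular family tending to $f$. By (\ref{pi}), the $j$th segment contributes to $\int\pi$ at most
$$
C\left(\frac{t_j}{a_{j+1}}\right)^q\frac{t_j}{b_{j+1}}\,t_j\leq C\int_{t_{j+2}}^{t_{j+1}}\Psi(t)\,dt .
$$
Hence $\int\pi<\infty$.

To ensure positivity, add a first segment that leads to $v_{j_0}$ from a normal or a logistic root density, whichever is not a transform of $v_{j_0}/\|v_{j_0}\|$. Applying (\ref{speed}) to the distance from the transforms of this starting point shows that $\eta>0$ on a subset of the segment of positive measure. The other factors in (\ref{pi}) never vanish, and the densities inside this segment are positive. Thus $\int\pi>0$, and the marginal density of ${\bf y}$ is positive.

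Suppose now that $f$ has a finite $q$th absolute moment. Each $v_j$ averages $gu$ over a fixed compact set of transformations. By Minkowski's inequality, the $q$th absolute moments of the $f_s$ are bounded. Let $R$ be the orthogonal projection onto the complement of the column space of ${\bf X}$, and let $S=\{{\bf y}:|{\bf y}|\leq M,\ |R{\bf y}|\geq1/M\}$. If ${\bf X}\beta+\sigma{\bf e}\in S$, then $\sigma\geq1/(M|R{\bf e}|)$ and, given $\sigma$ and ${\bf e}$, $\beta$ lies in a set of bounded volume. Hence
\begin{equation}\label{proper}
\int P_{\beta,\sigma,s}(S)\,\sigma^{-q-1}\pi(s)\,d\beta\,d\sigma\,ds\leq C\int\pi(s)\,\E_s|R{\bf e}|^q\,ds<\infty .
\end{equation}
The marginal density is therefore finite almost everywhere on $S$. As $M\to\infty$, these sets cover almost all of $\R^n$, because $n>q$.

\subsection*{Proof of Corollary \ref{Besov}}

(i) Iterating a dilation $\lfloor1/t\rfloor$ times shows that $\lfloor1/t\rfloor b(t)\leq b(1)$. Thus $b(t)\leq Ct$ and $\Psi(t)\geq c\{t/a(t)\}^q$. Since $\omega(\delta)>t$ exactly when $\delta>a(t)$, Fubini's theorem gives
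$$
\int_0^\infty\left[\frac{\min\{\omega(\delta),1\}}{\delta}\right]^{q+1}d\delta=\frac{q+1}{q}\int_0^1\left\{\frac{t}{a(t)}\right\}^qdt .
$$
This proves the first claim. If $f$ has a jump, then $\omega(\delta)\geq c\sqrt\delta$ for small $\delta$, so (\ref{besov}) fails. Moreover, $f$ is positive on an interval adjacent to the jump, and Theorem \ref{Reg}(i) applies.

\medskip\noindent(ii) Fix $y$. Put $\xi=u(y-sZ)$, with $Z$ standard normal, so that $u_s(y)^2=\E\xi^2$. The derivatives of $f_s(y)$ in $y$ and in $s$ equal $s^{-1}\E(H\xi^2)$, with $H=-Z$ and $H=Z^2-1$ respectively. Since $\E H=0$, the Cauchy--Schwarz inequality gives
$$
|\E(H\xi^2)|=\left|\E[H\{\xi-u_s(y)\}\{\xi+u_s(y)\}]\right|\leq2u_s(y)\left(\E[H^2\{\xi-u_s(y)\}^2]\right)^{1/2}.
$$
Also $\{u_s(y)-u(y)\}^2\leq\E\{\xi-u(y)\}^2$. The square of either derivative of $u_s(y)$ is therefore at most $Cs^{-2}\E[(1+Z^4)\{\xi-u(y)\}^2]$. Integrating over $y$ and using $\omega(s|Z|)\leq(1+|Z|)\omega(s)$, we find
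$$
\|Au_s\|+\|\dot u_s\|\leq C\omega(s)/s .
$$
The scale information of $e+sZ$ is at most that of the pair $(e,sZ)$, so $\|B_0u_s\|\leq C$. The family is thus regular, and (\ref{pi}) gives $\pi(s)\leq C\{\omega(s)/s\}^{q+1}$.

\subsection*{Proof of Theorem \ref{SkewThm}}

Write $y=(y_1,y')$ and $\mu=(\mu_1,\mu')$, with $y',\mu'\in\R^{d-1}$. Put $\lambda=(1,\gamma)/s$ and $m=\mu_1+\gamma^\top\mu'$, and take $\theta=(m,\gamma,\mu',\Sigma)$. As $s\to0$, (\ref{mss}) tends to
$$
2|\Sigma|^{-1/2}f\{\Sigma^{-1/2}(y-\mu)\}\,{\bf 1}\{y_1+\gamma^\top y'>m\}.
$$
Given a sample, let $\theta_0=(m_0,0,0,\mathrm{Id})$, with $m_0$ smaller than the first coordinate of every observation. Let $\Theta$ be a small box around $\theta_0$. Conditions L.i and L.ii hold. On $\Theta\times(0,1]$ the factor $G$ is at least $1/2$ at every observation, so the likelihood is bounded away from zero. By Theorem \ref{Main}, it suffices to verify L.iii and (\ref{div}).

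Compare two limiting distributions from $\Theta$. In the part of the cylinder $|y'|\leq1$ that lies between their boundary hyperplanes, one density is zero and the other is bounded below. Hence
\begin{equation}\label{edge}
h^2\geq c\int_{|y'|\leq1}|\Delta m-\Delta\gamma^\top y'|\,dy'\geq c(|\Delta m|+|\Delta\gamma|).
\end{equation}

We next show that the scores of $(\mu,\Sigma)$ at $\theta_0$ are linearly independent on the open half--space $y_1>m_0$. Write $f(y)=\varphi(|y|)$. A linear relation would give a vector $\zeta$ and a symmetric matrix $M$ such that
$$
\varphi(r)\operatorname{tr}M+\varphi'(r)(\zeta^\top w+r\,w^\top Mw)=0
$$
for all $r>0$ and all unit vectors $w$ with $w_1>0$. If $d=1$, this says that $(\zeta+Mr)\varphi(r)$ is constant. Since $\varphi$ is positive and integrable, $\zeta=M=0$. If $d\geq2$, the identity extends by analyticity to all unit vectors $w$. Choosing $r$ with $\varphi'(r)\neq0$ gives $\zeta=0$ and shows that $M$ is a multiple of the identity. Then $M\{r^d\varphi(r)\}'=0$, and integrability gives $M=0$.

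The scores are therefore linearly independent on some compact box inside the half--space. If $\Theta$ is small, this box lies inside all the limiting supports. There the root densities are continuously differentiable in $(\mu,\Sigma)$, with injective derivative at $\theta_0$. Shrinking $\Theta$, we obtain $h\geq c(|\Delta\mu|+|\Delta\Sigma|)$. Together with (\ref{edge}), this proves L.iii and gives $V(t)\leq Ct^{2d}t^{k-d}=Ct^{k+d}$. Since $d\geq1$, (\ref{div}) holds.

In the skew--$t$ model, $f$ and $G$ are Student--$t$, and the argument of $G$ is multiplied by a positive continuous function of $y$ and of $(\mu,\Sigma,\nu)$, where $\nu$ denotes the degrees of freedom. The limit and the lower bound on the likelihood are unchanged. The scores grow at most logarithmically in $|y|$, locally uniformly in the parameters, so L.ii holds. If $\nu$ is unknown, we include it in $\theta$. In the limiting model its score is unbounded on the half--space, whereas the other scores are bounded. Linear independence is thus preserved, and the same argument applies.

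\subsection*{Proof of Corollary \ref{Frontier}}

The density $f$ of $-W$ has finite information for scale. It gives mass of order $\delta^\alpha$ to an interval of length $\delta$ at its endpoint, and $|u'(y)|^2=O(|y|^{\alpha-3})$ near that endpoint. Hence $\omega(\delta)$ has exact order $\delta^{\alpha/2}$ if $\alpha<2$, and is $O(\delta\sqrt{\log(1/\delta)})$ if $\alpha\geq2$. So (\ref{besov}) holds exactly when $\alpha>2q/(q+1)$. If it fails, Corollary \ref{Besov}(i) and Theorem \ref{Reg}(i) give impropriety.

If it holds, Corollary \ref{Besov}(ii) and (\ref{proper}) show that the region $s\leq1$ makes a finite contribution to the marginal density, almost everywhere. On $s\geq1$, absorb $s$ into the scale and write the errors as $Z-rW$, with $r=1/s$. The information for location is then at most $1$, that for $r$ is at most $\E W^2$, and that for scale is bounded. The moments are bounded too, so (\ref{proper}) applies to this region as well. Finally, the error densities are positive and their skewness varies with $s$. By (\ref{pi}) and (\ref{speed}), the marginal density is positive.

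\begin{thebibliography}{99}
\bibitem[Aigner et al.(1977)]{ALS77} Aigner, D., Lovell, C. A. K. and Schmidt, P. (1977). Formulation and estimation of stochastic frontier production function models. {\sl Journal of Econometrics} 6: 21--37.
\bibitem[Azzalini(1985)]{A85} Azzalini, A. (1985). A class of distributions which includes the normal ones. {\sl Scandinavian Journal of Statistics} 12: 171--178.
\bibitem[Azzalini and Capitanio(2003)]{AC03} Azzalini, A. and Capitanio, A. (2003). Distributions generated by perturbation of symmetry with emphasis on a multivariate skew $t$-distribution. {\sl Journal of the Royal Statistical Society}, Series B 65: 367--389.
\bibitem[Bergh and L\"ofstr\"om(1976)]{BL76} Bergh, J. and L\"ofstr\"om, J. (1976). {\sl Interpolation Spaces: An Introduction}. Springer, Berlin.
\bibitem[Besicovitch(1952)]{B52} Besicovitch, A. S. (1952). On two problems of Loewner. {\sl Journal of the London Mathematical Society} 27: 141--144.
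\bibitem[Branco et al.(2013)]{BGL13} Branco, M. D., Genton, M. G. and Liseo, B. (2013). Objective Bayesian analysis of skew-$t$ distributions. {\sl Scandinavian Journal of Statistics} 40: 63--85.
\bibitem[Donoho and Liu(1991)]{DL91} Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. {\sl Annals of Statistics} 19: 633--667.
\bibitem[Douglas(1931)]{D31} Douglas, J. (1931). Solution of the problem of Plateau. {\sl Transactions of the American Mathematical Society} 33: 263--321.
\bibitem[Evans and Gariepy(1992)]{EG92} Evans, L. C. and Gariepy, R. F. (1992). {\sl Measure Theory and Fine Properties of Functions}. CRC Press, Boca Raton.
\bibitem[Grazian and Robert(2018)]{GR18} Grazian, C. and Robert, C. P. (2018). Jeffreys priors for mixture estimation: properties and alternatives. {\sl Computational Statistics \& Data Analysis} 121: 149--163.
\bibitem[Greene(1990)]{G90} Greene, W. H. (1990). A gamma-distributed stochastic frontier model. {\sl Journal of Econometrics} 46: 141--163.
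\bibitem[Gr\"unwald and Harremo\"es(2009)]{GH09} Gr\"unwald, P. and Harremo\"es, P. (2009). Regret and Jeffreys integrals in exp.\ families. arXiv:0903.5399.
\bibitem[Harrison and Norton(1992)]{HN92} Harrison, J. and Norton, A. (1992). The Gauss--Green theorem for fractal boundaries. {\sl Duke Mathematical Journal} 67: 575--588.
\bibitem[Ibragimov and Has'minskii(1981)]{IH81} Ibragimov, I. A. and Has'minskii, R. Z. (1981). {\sl Statistical Estimation: Asymptotic Theory}. Springer, New York.
\bibitem[Le Cam(1973)]{LC73} Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. {\sl Annals of Statistics} 1: 38--53.
\bibitem[Liseo and Loperfido(2006)]{LL06} Liseo, B. and Loperfido, N. (2006). A note on reference priors for the scalar skew-normal distribution. {\sl Journal of Statistical Planning and Inference} 136: 373--389.
\bibitem[Liseo and Parisi(2013)]{LP13} Liseo, B. and Parisi, A. (2013). Bayesian inference for the multivariate skew-normal model: a population Monte Carlo approach. {\sl Computational Statistics \& Data Analysis} 63: 125--138.
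\bibitem[Miranda(1940)]{M40} Miranda, C. (1940). Un'osservazione su un teorema di Brouwer. {\sl Bollettino dell'Unione Matematica Italiana} (2) 3: 5--7.
\bibitem[Rubio and Liseo(2013)]{RL13} Rubio, F. J. and Liseo, B. (2013). On the independence Jeffreys prior for skew--symmetric models with applications. arXiv:1307.6442.
\bibitem[Rubio and Steel(2014)]{RS14} Rubio, F. J. and Steel, M. F. J. (2014). Inference in two-piece location-scale models with Jeffreys priors (with discussion). {\sl Bayesian Analysis} 9: 1--22.
\bibitem[Salazar et al.(2012)]{SFM12} Salazar, E., Ferreira, M. A. R. and Migon, H. S. (2012). Objective Bayesian analysis for exponential power regression models. {\sl Sankhy\=a B} 74: 107--125.
\bibitem[Vallejos and Steel(2013)]{VS13} Vallejos, C. A. and Steel, M. F. J. (2013). On posterior propriety for the Student-$t$ linear regression model under Jeffreys priors. arXiv:1311.1454.
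\end{thebibliography}

\end{document}
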